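# The connectivity of turbo codes.

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the rate 1/3 recursive turbo codes studied by Montanari and Sourlas, with fixed generating polynomials and message length $N\to\infty$. In terms of the message bits, their Hamiltonian has connectivity of order $N$. We determine how far a change of variables can reduce it. For a uniformly random permutation the minimum is, with probability tending to one, $(2w_{loc}^2+o(1))\ln N$, where $w_{loc}^2$ is the local stability threshold of the replica calculation. The lower bound allows nonlinear changes of variables. It is attained by a linear one, computable in polynomial time. We also prove that on the Gaussian channel no permutation gives vanishing error probability per bit when the noise variance exceeds $w_{loc}^2$. For the generating polynomials $1+x$ and $1$, the best threshold over all permutations is exactly $1/\ln 4$.

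## 1. Introduction.

Montanari and Sourlas [2] explained the performance of turbo codes [1] through the connectivity of a spin model, that is, the number of couplings in which a spin takes part. They observed that the error probability can vanish only if the connectivity diverges. Divergence in one set of variables is not enough: a recursive convolutional code has diverging connectivity in the message bits, but becomes local in the register bits. For a recursive turbo code they noted that neither register sequence makes the model local. This leaves open what the best set of variables can do.

By a separate, replica, calculation they found a noise level $w_{loc}^2$ above which the no-error phase is unstable (see also [3]). That calculation averages over the permutation. It leaves open whether a well chosen permutation does better.

We answer both questions, and the same number appears in both answers. The least connectivity of a typical turbo code is $2w_{loc}^2\ln N$ to leading order (Theorem 1). No permutation has a no-error phase beyond $w_{loc}^2$ (Theorem 2).

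The closest earlier result on the first question is Breiling's theorem [5] that every turbo code contains *one* nonzero word of weight $O(\ln N)$. We need $N$ independent words, and we find the exact constant. Our graph is a version of the graph of weight-two inputs used in [5] and by Andriyanova and Tillich [6]. In the literature on data storage, connectivity is called update efficiency. Mazumdar, Chandar and Wornell [7] showed that order $\ln N$ is necessary for vanishing word error probability on the binary symmetric channel, and constructed codes attaining that order.

On the second question, the stability condition is known to be necessary for iterative decoding of random ensembles [8]. Liu and Urbanke [9] proved it necessary for optimal decoding of random low-density parity-check ensembles. For arbitrary regular graphs, Decreusefond and Zémor [10] bounded the word error threshold of cycle codes on the binary symmetric channel. Theorem 2 bounds the error *per bit*, for every permutation and every recursive constituent code.

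We recall the spin formulation [4]. The channel $Q(y|\pm1)$ is memoryless and symmetric, so we may assume that the all-plus word is sent. The couplings
$$B_k=\tfrac12\ln\frac{Q(y_k|+1)}{Q(y_k|-1)}$$
are independent and identically distributed. We assume that they are finite and not identically zero. This covers the Gaussian and binary symmetric channels, but not the erasure channel. Symmetry gives
$$\mathbb E f(-B)=\mathbb E\,[e^{-2B}f(B)]\qquad (f\ge0).\tag{1}$$
Define $\gamma>0$ by $\mathbb E e^{-B}=e^{-\gamma}$. For unit signal and Gaussian noise of variance $w^2$, one has $\gamma=1/(2w^2)$.

We identify a binary word $c$ with its support and write $|c|$ for its weight. The posterior probability of a codeword is proportional to $e^{-2\mathcal E(c)}$, where
$$\mathcal E(c)=\sum_{k\in c}B_k .$$
Each basis $c_1,\dots,c_N$ of the code turns this distribution into the Boltzmann weight of
$$H(s)=-\sum_k B_k\prod_{j:\,k\in c_j}s_j,\qquad s_j=\pm1 ,\tag{2}$$
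in which spin $j$ has connectivity $|c_j|$. We call this a *linear choice of variables*. A general *choice of variables* is any bijection from $\{\pm1\}^N$ onto the code. The connectivity of a spin in a given configuration is then the number of encoded bits that change when the spin is flipped.

## 2. Convolutional codes.

Let $g_1,g_2$ be polynomials over $\mathbb Z_2$ with constant term $1$. The message $u(x)=\sum_{i=1}^N u_ix^i$ produces the parity sequence $(g_2/g_1)u$, truncated after $x^N$. Only the ratio matters, so we take $g_1,g_2$ coprime. Throughout, the code is *recursive*, meaning that $g_1\ne1$ after this cancellation.

Let $T$ be the least positive integer such that $g_1$ divides $1+x^T$, and put
$$W_m=\text{weight of the polynomial }(1+x^{mT})\,g_2/g_1 .$$
The series $g_2/g_1$ is eventually periodic and not eventually zero, so $W_m$ grows linearly in $m$. Hence
$$\lambda(\beta)=2\sum_{m\ge1}e^{-\beta(1+W_m)}\tag{3}$$
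decreases continuously from $\infty$ to $0$ on $\beta>0$. Define
$$\lambda(\gamma_*)=1,\qquad w_{loc}^2=\frac1{2\gamma_*}.\tag{4}$$
This is the stability threshold of [2,3]. We use (4) only as a definition. The two codes whose thresholds are computed in [2] are:

- **(a)** $g_1=1+x$, $g_2=1$. Here $W_m=m$ and $w_{loc}^2=1/\ln4$.
- **(b)** $g_1=1+x+x^2$, $g_2=1+x^2$. Here $W_m=2m+2$, and $z=e^{-\gamma_*}$ solves $2z^5+z^2=1$.

Equation (4) has a combinatorial meaning. A *pattern* of length $k$ is a sequence $(m_1,\dots,m_k)$ of nonzero integers. Its *cost* is $\sum_i(1+W_{|m_i|})$.

**Lemma 1.** Let $0<\beta<\gamma_*$. For every sufficiently large $k$ there are a number $L$ and a finite set $\mathcal S$ of $D$ patterns of length $k$, each of cost at most $L$, with $D\ge2e^{\beta L}$.

*Proof.* By (4), the numbers $e^{-\gamma_*(1+W_{|m|})}$, $m\neq0$, form a probability distribution. Its mean cost $\mu$ is finite. Let $\mathcal S$ consist of the patterns with cost between $(1-\eta)\mu k$ and $L=(1+\eta)\mu k$. For large $k$ this set has probability at least $1/2$. Each member has probability at most $e^{-\gamma_*(1-\eta)\mu k}$, so $D\ge\frac12e^{\gamma_*(1-\eta)\mu k}$. Take $\eta$ small and then $k$ large. ∎

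Whenever we use this lemma, $K$ denotes the largest $|m|$ occurring in $\mathcal S$.

## 3. Turbo codes.

Given a permutation $P$ of $\{1,\dots,N\}$, put $u^P_i=u_{P(i)}$. The turbo code consists of the words
$$\big(u,\ (g_2/g_1)u,\ (g_2/g_1)u^P\big)\in\mathbb Z_2^{3N}.$$
As in [2], the encoders start in the zero state and are not terminated.

**Theorem 1.** Fix a recursive pair $g_1,g_2$ and $\varepsilon>0$, and choose $P$ uniformly. With probability tending to one as $N\to\infty$:

1. For every choice of variables, linear or not, and every configuration, all but $o(N)$ spins have connectivity at least $(2w_{loc}^2-\varepsilon)\ln N$.
2. There is a linear choice of variables in which every spin has connectivity at most $(2w_{loc}^2+\varepsilon)\ln N$. It can be computed from $P$ in polynomial time.

The least connectivity is thus asymptotic to $\log_2N$ for code (a), and to about $3.35\ln N$ for code (b).

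**Theorem 2.** Fix a recursive pair $g_1,g_2$ and a channel as in Section 1 with $\gamma<\gamma_*$. In the Gaussian case this means $w^2>w_{loc}^2$. There is $\delta>0$ such that, for all large $N$, every permutation and every decoder, the error probability per message bit is at least $\delta$.

Both proofs use a graph $G$. Its vertices are two copies $V_1,V_2$ of $\{1,\dots,N\}$, called the *sides*, and one further vertex $\infty$. Write $V=V_1\cup V_2$. There are two kinds of edges:

- On each side a *chain edge* joins $i$ to $i+T$, or to $\infty$ if $i+T>N$. Each side thus consists of $T$ paths, which we call chains.
- A *rung* joins $P(i)\in V_1$ to $i\in V_2$.

Vertices of $V$ have degree at most three. Sets of edges are added modulo two, and $\partial F$ is the set of vertices of odd degree in $F$. We call $F$ a *cycle* if $\partial F$ is empty.

Put $h=(1+x^T)g_2/g_1$. Define a linear map $\Phi$ from edge sets to words as follows. The rung at $j\in V_1$ goes to the $j$th message bit. The chain edge starting at $i$ goes to the truncation of $x^ih$, placed in the parity sequence of its side.

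**Lemma 2.** The map $\Phi$ is a bijection onto $\mathbb Z_2^{3N}$, and $\Phi(F)$ is a codeword exactly when $F$ is a cycle.

*Proof.* Since $h(0)=1$, the map is triangular with unit diagonal. Let $u$ indicate the rungs of $F$, and let $e$ indicate its chain edges on the first side. All degrees in $V_1$ are even exactly when $(1+x^T)e=u$ modulo $x^{N+1}$. This is equivalent to $he=(g_2/g_1)u$ modulo $x^{N+1}$. The same holds in $V_2$ with $u^P$. If all degrees in $V$ are even, so is the degree of $\infty$. ∎

Each encoded bit lies in the images of at most $W_1$ edges. Lemma 2 therefore lets us import results on cycle bases. Every graph with $n$ vertices and $m$ edges has a cycle basis of total length $O(m\ln n)$ [11], and indeed one that uses each edge $O(\ln n)$ times [12]. So for *every* permutation there are variables with average connectivity $O(\ln N)$. These general results do not give the constant, and we shall not use them.

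A *jump* of size $m$ is a set of $m$ consecutive edges of a chain. Its image is a truncated shift of $(1+x^{mT})g_2/g_1$. Give such a jump cost $W_m$ and give a rung cost $1$. Let $\|F\|$ be the least total cost of a collection of rungs and jumps with sum $F$. Then
$$|\Phi(F)|\le\|F\|,\qquad \|F+F'\|\le\|F\|+\|F'\|,\tag{5}$$
and a single edge has cost at most $W_1$.

A *step* of type $m\ne0$ crosses the rung at the current vertex and then moves along the chain from $i$ to $i+mT$. A pattern thus describes a walk of $k$ steps, with the cost assigned in Section 2.

## 4. Counting light codewords.

We prove the first part of Theorem 1 by averaging the weight enumerator over permutations, as in [13].

**Lemma 3.** If $\beta>\gamma_*$, then $\mathbb E_P\sum_c e^{-\beta|c|}=O(1)$, where the sum is over codewords whose message has weight at most $N^{1/4}$.

*Proof.* Put $z=e^{-\beta}$ and $r=\max(\deg g_1,\deg g_2)$. Consider one encoder, with register sequence $\sigma=u/g_1$ and parity sequence $p=g_2\sigma$. Split the ones of $\sigma$ into groups at every run of at least $r$ zeros. A group extending from time $t$ to time $t'$ affects $u$ and $p$ only in $[t,t'+r]$, and these intervals are disjoint. Call each group an *event*. Only the last event can be cut short at time $N$. An event that is not cut short is *complete*.

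The input of a complete event is a nonzero multiple of $g_1$, so it has weight at least two. If it has weight two, it is a shift of some $1+x^{mT}$, and the parity weight is $W_m$.

By coprimality, $\sigma=f_1u+f_2p$ for fixed polynomials $f_1,f_2$. Hence there is a constant $r'$ such that any $r'$ consecutive times within an event carry a nonzero bit of $u$ or $p$. An event of duration $\ell$ and input weight $j$ therefore has parity weight at least $\ell/r'-1-j$. Its input begins with a one, so its $j$ ones cut its interval into $j$ pieces. The lengths of these pieces determine the event up to translation.

Let $E_j$ be the sum of $z^{\text{parity weight}}$ over complete events of input weight $j$, up to translation. Let $E'_j$ be the corresponding sum over events cut short at $N$. Summing over the $j$ lengths gives $E_j,E_j'\le C^j$ for a constant $C$. Allowing complete events of any duration, we may take $E_2=\sum_m z^{W_m}$.

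Put $I_n=\sum_{|u|=n}z^{|p|}$. For small $y>0$,
$$\sum_nI_ny^n\le\Big(1+\sum_{j\ge1}E_j'y^j\Big)\exp\Big(N\sum_{j\ge2}E_jy^j\Big).$$
For $1\le n\le N^{1/4}$ take $y^2=n/(2NE_2)$. Then $Ny^3=o(1)$ uniformly in $n$, so for large $N$
$$I_n\le2\,(2eNE_2/n)^{n/2}.$$
In the same range $\binom Nn\ge(eN/n)^n/O(\sqrt n)$. Given $u$, the word $u^P$ is uniform among words of the same weight. Messages of weight $n$ therefore contribute
$$z^nI_n^2\Big/\binom Nn=O(\sqrt n)\,(2zE_2)^n=O(\sqrt n)\,\lambda(\beta)^n .$$
Since $\lambda(\beta)<1$, these terms have a bounded sum. ∎

By Lemma 3, the expected number of codewords of weight at most $(1/\gamma_*-\varepsilon)\ln N$ is $O(N^{\beta(1/\gamma_*-\varepsilon)})$. The exponent is less than one when $\beta$ is close to $\gamma_*$. So, with probability tending to one, there are only $o(N)$ such words.

In any choice of variables, the $N$ single flips from a given configuration change the encoded word by $N$ distinct codewords. This proves the first part of Theorem 1.

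## 5. Gauge approach.

For the second part we must show that cycles of cost $(1/\gamma_*+o(1))\ln N$ generate all cycles. We shall see that this quantity bounds the diameter of $G$ in the cost metric. A shortest path tree then gives generators of *twice* that cost, and the task is to remove the factor two.

We do so by duality. If the cheap cycles fail to generate, there is an assignment of signs to the edges that frustrates some cycle but no cheap one. We exclude all such assignments by a union bound over gauge classes, ordered by their least number of negative edges. This kind of count is due to Linial and Meshulam [14]; see [15] for the related problem of generating the cycles of a dense random graph by triangles. The randomness for the union bound will come from a small set of rungs kept in reserve.

Fix $\epsilon>0$ and $0<\beta<\gamma_*$, and apply Lemma 1 with $k$ even. Put
$$\kappa=\frac{\ln1.05}{80},\qquad \theta=\frac{\kappa\epsilon}4,\qquad R_0=\Big(\frac1\beta+3\theta\Big)\ln N .$$
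Finally choose a large integer constant $M>80T$. A vertex of $V$ is *marked* if its index is a multiple of $M$. A rung is *reserved* if both its ends are marked.

Let $G_0$ be $G$ without its reserved rungs, and let $A_1\subset V_1$ and $A_2\subset V_2$ be the ends of those rungs. Conditionally on $G_0$, the reserved rungs form a uniform bijection $\pi:A_1\to A_2$.

For $S\subset V$, let $\mathcal N_t(S)$ be the set of vertices that can be reached from $S$ by at most $t$ edges of $G_0$, avoiding $\infty$.

**Lemma 4.** If $M$ is large enough, the following hold with probability tending to one.

- **(A)** For all $S\subset V$ and $t\geq0$, we have $|\mathcal N_t(S)|\ge\min\{N,\frac12e^{\kappa t}|S|\}$. If $|S|\ge N$, then $|V\setminus\mathcal N_t(S)|\le2e^{-\kappa t}N$.
- **(B)** Any two vertices are the boundary of an edge set $F$ of $G_0$ with $\|F\|\le R_0$.
- **(C)** We have $|A_2|\ge N/(2M^2)$ and $\mathcal N_{2\theta\ln N}(A_2)=V$.

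*Proof of (A).* Cut each chain into blocks of 40 to 79 consecutive vertices. A block contains at most one marked vertex.

Let $U$ be a union of blocks with $n\le N$ vertices, and suppose that at least $0.45n$ rungs lie inside $U$. Its larger side then has at most $0.55n$ vertices, and all but at most $0.05n$ vertices of its smaller side have their partners in $U$. The probability of this event is at most
$$(10e)^{0.05n}\,(0.55\,n/N)^{0.45n}\le\big(n/(eN)\big)^{n/10}.$$
There are at most $(2eN/n)^{n/40}\le(eN/n)^{n/20}$ such unions. The sum of $(n/(eN))^{n/20}$ over $40\le n\le N$ tends to zero. We may therefore assume that at least $n/10$ rungs leave every such $U$. At least $n/20$ of them belong to $G_0$, and their endpoints are distinct.

Start with the blocks that meet $S$, and repeatedly add the blocks joined to the current union by a rung of $G_0$. After $i$ additions the union lies in $\mathcal N_{80(i+1)}(S)$. While its size is at most $N$, each addition multiplies that size by at least $1.05$. Once its size is at least $N$, each addition multiplies the size of its complement by at most $0.95$. This gives (A).

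*Proof of (B).* We grow two neighbourhoods until they meet, as in [16]. Fix $v_1\in V_1$ and $v_2\in V_2$, and reveal rungs one at a time. We maintain *active* sets $X_1\subset V_1$ and $X_2\subset V_2$ of a common size $n$. They consist of unmarked vertices whose rungs are not yet revealed.

Initially $n=n_0=\lceil\theta\ln N/(3W_1)\rceil$, and $X_i$ is chosen on the chain of $v_i$, within $2n_0$ edges of it. Both the distance and the cost from $v_i$ are at most $\theta\ln N$.

In one round, grow a tree from each active vertex by following all sequences of $k$ steps with types $0<|m|\le K$. Each tree requires at most $J=(2K)^k$ rungs. Call a vertex *used* if it was initially active, is an end of a revealed rung, or is the end of a step already taken.

A newly revealed rung is *bad* if its far end is within $KT$ positions, on its side, of a previously used vertex, a marked vertex, or one of the positions $0,N+1$. When a bad rung appears, abandon the current tree. If its far end is an unexpanded vertex of another tree of this round, abandon that tree too. A rung that is not bad belongs to $G_0$, and the $2K$ steps through it end at distinct new unmarked vertices.

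Only $o(N)$ vertices will be used. Given the past, a rung is therefore bad with probability at most $\eta=4KT/M$. The probability of at least $n/4$ bad rungs in a round is at most
$$(8eJ\eta)^{n/4}\le N^{-3},$$
provided $M$ is large, because $n\ge n_0$. Otherwise at least $n/2$ trees survive from each active set. Their leaves are distinct and have unrevealed rungs. Since $k$ is even, they lie on the same side as their roots. As the new active sets, keep on each side $\lceil nD/2\rceil\ge e^{\beta L}n$ leaves reached by patterns in $\mathcal S$.

Stop as soon as $n\ge N^{1/2}\ln N$. Each round adds at most $L$ to the cost, so every vertex of $X_i$ is now joined to $v_i$ at cost at most
$$\Big(\theta+\frac1{2\beta}\Big)\ln N+O(\ln\ln N).$$
The probability that no rung joins $X_1$ to $X_2$ is at most $(1-n/N)^n\le e^{-\ln^2N}$. Any such rung is unreserved. The total failure probability is $O(N^{-3}\ln N)$, which permits a union bound over $v_1,v_2$. Every vertex of $G_0$ is within bounded cost of both sides, so (B) follows for all pairs.

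*Proof of (C).* The size of $A_2$ is hypergeometric, with mean asymptotic to $N/M^2$ and variance at most its mean. This gives the first assertion.

For the second, run the same exploration but stop as soon as $n\ge\ln^2N$. Then $X_1$ is within $\theta\ln N+O(\ln\ln N)$ edges of $v_1$. Reveal the rung at a vertex of $X_1$, and call its far end $v$. If $v+T$ is marked and its rung is unrevealed, reveal that rung too. With conditional probability at least $1/(4M^2)$, this shows that $v+T\in A_2$.

Each trial consumes at most two vertices of $X_1$, so at least $n/2$ trials are available. They all fail with probability $o(1/N)$. Take a union bound over $v_1$, and note that each vertex of $V_2$ is within two edges of $V_1$. ∎

From now on, fix a graph $G_0$ satisfying (A), (B) and (C). Let $\phi$ assign an element of $\mathbb Z_2$ to each edge of $G_0$, and write $\phi(F)=\sum_{e\in F}\phi(e)$. A *gauge transformation* adds $f(v)+f(v')$ to $\phi(vv')$, for some function $f$ on the vertices. Let $\nu(\phi)$ be the least number of nonzero edges in the gauge class of $\phi$.

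For $o\in A_1$, let $\Delta_o(R)$ be the set of $v\in V$ for which there are edge sets $F,F'$ of $G_0$ with
$$\partial F=\partial F'=o+v,\qquad \|F\|,\|F'\|\le R,\qquad\phi(F)\ne\phi(F').$$
This set depends only on the gauge class. A rung from $o$ to $\Delta_o(R)$ creates a frustrated cycle of cost at most $R+1$, *whatever sign the rung receives*. Put
$$t=\epsilon\ln N,\qquad R_1=R_0+W_1(1+2t+2\theta\ln N).$$

**Lemma 5.** With probability tending to one over $\pi$, uniformly in $G_0$, every $\phi$ with $\nu(\phi)\ge1$ admits some $o\in A_1$ with $\pi(o)\in\Delta_o(R_1)$.

*Proof.* Fix $\phi$, write $\nu=\nu(\phi)$, and take any $o\in A_1$. By (B), choose for each vertex $v$ an edge set $F_v$ with boundary $o+v$ and cost at most $R_0$.

Apply the gauge transformation $f(v)=\phi(F_v)$. At least $\nu$ edges remain nonzero. For each such edge $e=vv'$, the sets $F_v$ and $F_{v'}+e$ have the same boundary and different values of $\phi$. Each edge has an end in $V$, where degrees are at most three. Hence
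$$|\Delta_o(R_0+W_1)|\ge\nu/3.\tag{6}$$
Adding the same path to both $F$ and $F'$ shows that, for all $R$ and $t'$,
$$\mathcal N_{t'}(\Delta_o(R))\subset\Delta_o(R+W_1t').\tag{7}$$
Note that $e^{\kappa t}=N^{4\theta}$, and put $n=|A_2|$. There are two cases.

*Case 1: $\nu N^{4\theta}/6\le N$.* By (A) and (6), the $t$-neighbourhood of $\Delta_o(R_0+W_1)$ has at least $\nu N^{4\theta}/6$ vertices. By (C), each is within $2\theta\ln N$ edges of a point of $A_2$. A single point serves at most $3\cdot2^{2\theta\ln N}\le N^{2\theta}$ vertices. By (7), for large $N$ and every $o\in A_1$,
$$|\Delta_o(R_1)\cap A_2|\ge q:=\lceil\nu N^\theta\rceil .$$

We bound the probability that $\pi$ avoids all these sets. It is zero if $q\geq n$. Otherwise we use Brégman's inequality [17]: a zero-one square matrix with positive row sums $r_i$ has permanent at most $\prod_i(r_i!)^{1/r_i}$. Put $\psi(j)=(\ln j!)/j$. The arithmetic-geometric mean inequality gives
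$$\psi(j+1)-\psi(j)=\frac{\ln(j+1)-\psi(j)}{j+1}\ge\frac{\ln2}{j+1}.$$
The probability of avoidance is therefore at most
$$e^{n\psi(n-q)-n\psi(n)}\le2^{-q}.$$
There are at most $(3N)^\nu$ gauge classes with a given $\nu$, and $\sum_{\nu\ge1}(3N)^\nu2^{-\nu N^\theta}\to0$.

*Case 2: $\nu N^{4\theta}/6>N$.* Apply both parts of (A), each with radius $t$. Every $\Delta_o(R_1)$ then misses at most $2N^{1-4\theta}$ vertices of $V$. The probability of avoidance is at most
$$\frac{(2N^{1-4\theta})^n}{n!}\le\big(4eM^2N^{-4\theta}\big)^n=e^{-\Omega(N\ln N)}.$$
There are at most $2^{3N}$ assignments $\phi$, so the union bound again tends to zero. ∎

*Proof of the second part of Theorem 1.* Assume the conclusions of Lemmas 4 and 5. Consider a linear functional on the cycles of $G$ that vanishes on every cycle of cost at most $R_1+1$. Extend it to an assignment $\phi$ on all edges of $G$.

Suppose that its restriction to $G_0$ has $\nu\ge1$. Lemma 5 provides a reserved rung $e$ and two cycles $F+e$ and $F'+e$, each of cost at most $R_1+1$, on which $\phi$ takes different values. This is impossible.

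After a gauge transformation, which preserves the values on cycles, $\phi$ therefore vanishes on $G_0$. By (B), each reserved rung lies in a cycle of cost at most $R_0+1$ whose other edges belong to $G_0$. So $\phi$ vanishes on the reserved rungs too, and the functional is zero.

Thus cycles of cost at most $R_1+1$ generate all cycles. By Lemma 2 and (5), the code has a basis of words of weight at most $R_1+1$. Taking $\beta$ close to $\gamma_*$ and $\epsilon$ small gives the stated bound.

To compute the basis, form the weighted graph with one edge for each rung and each jump, the weight being the cost. It has $O(N^2)$ edges. A minimum weight cycle basis of a positively weighted graph can be found in polynomial time [18]. By the exchange property of bases, its members of weight at most $R$ generate every cycle of weight at most $R$, for each $R$. Map all its members to codewords, and select an independent set greedily in order of increasing weight. The result is a basis of the code with all weights at most $R_1+1$. ∎

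## 6. Arbitrary permutations.

We now prove Theorem 2. For a general permutation, distinct walks in $G$ may involve the same parity bits, and there is no randomness with which to close walks into cycles. We shall construct many disjoint *open* walks of negative energy. The next lemma shows that their loose ends cost only an entropy term. Entropies are in natural units, and $\mathsf H$ denotes the conditional entropy of the message given the channel output.

**Lemma 6.** Let $c$ be any word, not necessarily a codeword, chosen as a function of the couplings. Let $\Sigma$ be its coset modulo the code. If $\mathcal E(c)\le-Y$ for a bounded random variable $Y$, then
$$\mathsf H\ge2\,\mathbb EY-\operatorname{Ent}(\Sigma),$$
where $\operatorname{Ent}$ is the Shannon entropy.

*Proof.* For a coset $S$ put $Z_S=\sum_{c'\in S}e^{-2\mathcal E(c')}$, and write $Z_0$ when $S$ is the code. Then $\mathsf H=\mathbb E\ln Z_0$.

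Fix $c'\in S$. Reversing the couplings on $c'$ changes $Z_0$ into $e^{2\mathcal E(c')}Z_S$. By (1),
$$\mathbb E\big[e^{-2\mathcal E(c')}/Z_0\big]=\mathbb E\big[e^{-2\mathcal E(c')}/Z_S\big].$$
Summing over $c'\in S$ gives $\mathbb E[Z_S/Z_0]=1$.

Let $q$ be the distribution of $\Sigma$. Since $Z_\Sigma\ge e^{2Y}$, Jensen's inequality yields
$$\mathbb E\ln\frac{q(\Sigma)e^{2Y}}{Z_0}\le\ln\sum_Sq(S)\,\mathbb E\frac{Z_S}{Z_0}=0 .\qquad∎$$

*Proof of Theorem 2.* Choose $\gamma<\beta<\gamma_*$. Reweight the distribution of $B$ by $e^{\gamma-B}$. By (1), the new distribution is symmetric, with finite positive variance. Applying the central limit theorem to it gives
$$\Pr\{B_1+\dots+B_m\le-1\}\ge e^{-\gamma m-O(\sqrt m)}$$
for large $m$. We can therefore apply Lemma 1 with $k$ so large that
$$\Pr\{B_1+\dots+B_m\le-1\}\ge e^{-\beta m}\ge1/D\qquad(k\le m\le L).\tag{8}$$
Let $n$ be a large constant, to be chosen last, and put $\ell=nk(K+1)$. Below, $C$ denotes constants independent of $n$, $N$ and $P$.

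Call a vertex of $V_1$ *regular* if the ball of radius $2\ell$ around it in $G$ avoids $\infty$, contains only vertices of degree three in $G$, and induces a tree. The first two conditions exclude only boundedly many vertices.

Suppose first that fewer than $N/2$ vertices are regular. Then at least $N/3$ of these balls avoid $\infty$ and contain a nonempty cycle. Such a cycle has bounded size and contains a rung, and each rung lies in boundedly many balls. By Lemma 2, a fixed positive fraction of the message bits belong to codewords of weight at most some constant $W$.

Take such a bit and such a codeword $c$. Even a decoder told that the sent word is one of two words differing by $c$ errs on this bit with probability at least $\Pr\{B<0\}^W>0$. This proves the theorem in this case.

Now suppose that at least $N/2$ vertices are regular. We use a second moment argument over paths, of the kind familiar from percolation on trees [19]. Let $\Gamma$ be the set of walks that start at a regular vertex and follow $n$ successive patterns from $\mathcal S$. Call the portion following one pattern a *stretch*. These walks have at most $\ell$ edges and never backtrack, so they are self-avoiding. Also
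$$|\Gamma|\ge ND^n/2 .$$

For $\omega\in\Gamma$, assign each bit of $\Phi(\omega)$ to the first stretch whose image contains it. This splits $\Phi(\omega)$ into $n$ disjoint *parts*. Each part has at most $L$ bits. It also has at least $k$, since it contains the message bits of its own rungs.

Call $\omega$ *good* if every part has energy at most $-1$. Put
$$\xi_\omega=\frac{\mathbf 1\{\omega\text{ is good}\}}{\Pr\{\omega\text{ is good}\}} .$$
Write $\omega\sim\omega'$ if $\Phi(\omega)$ and $\Phi(\omega')$ intersect, including the case $\omega=\omega'$.

Fix $\omega$. For $\omega'\sim\omega$, let $i\le j$ be the first and last parts of $\omega'$ that meet $\Phi(\omega)$. The parts outside $[i,j]$ are independent of the couplings on $\Phi(\omega)$. Thus (8) gives
$$\mathbb E\,\xi_\omega\xi_{\omega'}\le D^{j-i+1}.\tag{9}$$

We count the walks $\omega'$ with given $i,j$. At most $W_1nL$ edges have an image meeting $\Phi(\omega)$, and stretches $i$ and $j$ each contain one of them. So there are at most $Cn$ choices for the first vertex of stretch $i$, and at most $Cn$ for the last vertex of stretch $j$.

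These two vertices determine the portion of $\omega'$ between them. Indeed, two different portions would give a nonempty cycle within distance $2\ell$ of a regular vertex. Each remaining stretch is determined by its pattern and one endpoint. Hence there are at most $Cn^2D^{n-(j-i+1)}$ such walks. Multiplying by (9) and summing over $i,j$ gives
$$\sum_{\omega':\,\omega'\sim\omega}\mathbb E\,\xi_\omega\xi_{\omega'}\le Cn^4D^n.\tag{10}$$

Let $\alpha$ be the largest number of good walks with pairwise disjoint images. The Motzkin–Straus inequality [20] states that nonnegative weights on a graph of independence number $\alpha$ satisfy
$$\Big(\sum_\omega\xi_\omega\Big)^2\le\alpha\sum_{\omega\sim\omega'}\xi_\omega\xi_{\omega'},$$
where the sum is over ordered pairs of equal or adjacent vertices. Apply it to the good walks, take square roots and expectations, and use the Cauchy–Schwarz inequality. With (10) we obtain $|\Gamma|^2\le\mathbb E\alpha\cdot|\Gamma|\,Cn^4D^n$. Therefore
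$$\rho:=\frac{\mathbb E\alpha}N\ge\frac1{Cn^4}.\tag{11}$$
Also $\rho\le1$, because disjoint images use different message bits.

Choose $\alpha$ such walks by a fixed rule, and let $c$ be the sum of their images. Then $\mathcal E(c)\le-n\alpha$. By Lemma 2, the coset of $c$ is determined by the boundary of the sum of the walks. This boundary consists of at most $2\alpha$ of the $2N$ vertices of $V$. By subadditivity and concavity, its entropy is at most $2N\rho\ln(e/\rho)$. Lemma 6 and (11) give
$$\mathsf H\ge2N\rho\,\big(n-\ln(eCn^4)\big).$$
Choose $n$ so that the last factor is at least one. Then $\mathsf H/N$ has a positive lower bound independent of $N$ and $P$. By Fano's inequality, $\mathsf H/N$ is at most the binary entropy of the error probability per bit. The theorem follows. ∎

**Corollary.** For code (a) on the Gaussian channel, the supremum of the variances at which some sequence of permutations has vanishing error probability per bit is $1/\ln4$. Uniformly random permutations have this threshold.

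*Proof.* Theorem 2 gives the upper bound. The other direction is the usual union bound, which we include for completeness. Suppose $\gamma>\gamma_*$, and put $z=e^{-\gamma}$, $E=z/(1-z)$ and $\lambda=2zE<1$.

For code (a) we have $h=1$, so the encoded bits are the edges of $G$. A minimum energy codeword is an edge-disjoint union of simple cycles, each of nonpositive energy. A given cycle $F$ has nonpositive energy with probability at most $z^{|F|}$.

A simple cycle avoiding $\infty$ has $2l$ rungs and $l$ jumps on each side, for some $l\ge1$. Listing the oriented jumps in order shows that the expected sum of $z^{|F|}$ over these cycles is at most
$$\lambda^{2l}\,\frac{[N(N-2)\cdots(N-2l+2)]^2}{N(N-1)\cdots(N-2l+1)}\le\lambda^{2l}\frac N{N-2l+1}\le2l\,\lambda^{2l}.$$
A simple cycle through $\infty$ has $2l+1$ rungs, with $l\ge0$, and one additional terminal jump on each side. The same count gives at most $zE^2\lambda^{2l}$.

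Multiply these bounds by the numbers of rungs and sum over $l$. The expected number of wrong message bits is $O(1)$, so the average error probability per bit is $O(1/N)$. ∎

## 7. Discussion.

Theorem 1 confirms the distinction drawn in [2] between recursive convolutional codes and recursive turbo codes: no change of variables gives a typical turbo code finite connectivity. It also shows that the connectivity of order $N$ seen in the message variables is mostly removable. What remains is logarithmic.

The constant links the two arguments of [2]. In the optimal variables, all but $o(N)$ spins have connectivity $(2w_{loc}^2+o(1))\ln N$. On the Gaussian channel, flipping one of these spins lowers the energy with probability $N^{-w_{loc}^2/w^2+o(1)}$. The expected number of unstable spins among them is thus
$$N^{1-w_{loc}^2/w^2+o(1)}.$$
It tends to zero below $w_{loc}^2$ and diverges above it. The elementary single flip estimate, applied in these variables, locates the instability that was found with replicas.

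Theorem 2 shows that no design of the permutation moves the threshold beyond $w_{loc}^2$. For code (a) this limit is reached. We do not claim that it is reached for other polynomials, and the simulations in [2] suggest that for code (b) it is not.

Two questions remain open here. One is the largest constant in front of $\ln N$ that the least average connectivity can have for a specially chosen permutation. The other is the least connectivity with three or more constituent encoders, where Lemma 2 no longer applies.
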